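# Incremental Control Is Asymptotically Minimax Optimal among Deterministic Model-Free Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best cost that can be guaranteed when an unknown continuous-time control-affine plant with saturated inputs must be steered, in a single run, into a ball around the origin. The plant is time-invariant. It depends on an unknown Lipschitz function of the state with values in a known compact set, which is connected by Lipschitz paths but need not be convex. We prove that, as the Lipschitz bound grows, the best guarantee of all deterministic controllers converges to the value defined by a max–min Hamilton–Jacobi inequality. This holds for all but countably many radii of the ball. With sufficiently fast sampling, the limit is attained to any accuracy by an incremental controller that stores $m+2$ samples, where $m$ is the number of inputs. Identification and unlimited memory therefore do not improve the limiting guarantee. No smoothness of the value function and no controllability condition are assumed. A single worst plant need not exist, and the proof instead builds the plant against the controller through a hierarchy of time scales. For at least three states, drift uncertainty in every direction, a rank condition at the initial state and a finite value, the same controller also attains the limiting minimax regret and competitive ratio, which we determine exactly.

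## 1 Introduction

Adaptive dynamic programming (ADP) aims at optimal regulation with a stability guarantee when the plant is poorly known. One line of work avoids learning the plant by solving a zero-sum game against the uncertainty [1]. Another identifies the plant while controlling it [2]. Time delay estimation (TDE) [3,4] lies between the two. It reads the current dynamics from the latest samples and then discards them.

Li, Wang, Liu, Liu and Buss [5] combined TDE with ADP under input saturation. They proposed incremental measurements as a replacement for identification, and pointed out that the optimality of TDE based control had not been established. Their analysis gives ultimate bounds for an incremental model. It does not compare the resulting cost with what another controller could achieve on the true plant. This motivates the question studied here: what is the best possible model-free guarantee, and does a controller that forgets its data attain it?

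Several related results are known. For finite-horizon games, Kryazhimskii [6] showed that, under suitable conditions, strategies with memory do as well as strategies that see the current disturbance, provided that the disturbance ranges over a compact set of functions of time; see also [7]. Ornik, Israel and Topcu [8] measure the local dynamics by short test inputs and optimize a "goodness function", whose correct choice they leave open. Exact minimax adaptive controllers have been found for some parametric linear plants [9,10]. Limits of feedback under nonparametric uncertainty have been studied for discrete-time stabilization [11,12].

The difficulty in our problem is that the plant is *fixed*. A disturbance may change at will, whereas a controller can map a fixed plant and return to favorable places. In finite robust Markov decision processes with statewise uncertainty this does not matter, because a single stationary model is worst [13,14]. For continuous plants that argument fails. Section 5 gives a class in which all plants have uniformly bounded optimal costs, while the model-free guarantee tends to infinity. Nor does the result follow from a shortage of data. In the same example, one suitably placed experiment of duration two reveals a cheap route, whatever the Lipschitz bound.

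The contributions are as follows.

1. We prove that, as the Lipschitz bound grows, no deterministic controller can use time invariance to improve on the max–min value in a single run (Theorem 2). This holds even if the controller is told the exact dynamics near every state that it visits. The main tool is a multiscale construction (Lemma 3).
2. We match this bound by an incremental controller and obtain the exact limiting value, for all but countably many target radii (Theorems 1 and 3). The controller combines known ideas [6,8,15,16]. Its optimality among all deterministic controllers on time-invariant plants is, to our knowledge, new.
3. Under an additional nondegeneracy assumption in dimension at least three, we determine the limiting minimax regret and competitive ratio relative to a controller that knows the plant (Theorem 4).

Section 2 formulates the problem. Section 3 designs the controller, and Section 4 proves its optimality. Section 5 contains examples, and Section 6 concludes.

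*Notations.* $|\cdot|$ is the Euclidean norm, $e_j$ is the $j$-th unit vector, and $\operatorname{Lip}$ denotes a Lipschitz constant. The function $\tanh$ acts componentwise. $\mathcal L$ is the set of Lipschitz functions $\mathbb R^n\to\mathbb R$ that are constant outside a compact set.

## 2 Problem formulation

Consider the system

$$
\dot x=b(x,u,\theta(x)),\qquad b(x,u,\theta)=f(x,\theta)+g(x,\theta)u,\qquad x(0)=x_0, \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb U=[-\beta,\beta]^m$. The maps $f,g$ and the set $\Theta$ are known. The function $\theta:\mathbb R^n\to\Theta$ is unknown, and we call it the *plant*. Let $\mathcal P_\Lambda$ be the set of $\Lambda$-Lipschitz plants.

**Assumption 1.** The set $\Theta$ is a compact subset of a Euclidean space, and any two of its points are joined by a Lipschitz path in $\Theta$. The maps $f,g$ are locally Lipschitz on $\mathbb R^n\times\Theta$ and grow at most linearly in $x$.

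This assumption is in force throughout.

**Remark 1.** The description is nonparametric. For instance, $\theta(x)$ may list the deviations of all entries of the drift and the input matrix from nominal values. Then $\Theta$ expresses only pointwise bounds. The control directions may be unknown and may rotate with the state.

### 2.1 Cost and controllers

As in [5,17], the running cost is

$$
r(x,u)=x^\top Qx+\mathcal W(u),\qquad \mathcal W(u)=2\beta\sum_{j=1}^m\int_0^{u_j}\tanh^{-1}(s/\beta)\,ds,
$$

where $Q$ is positive definite. The penalty $\mathcal W$ is continuous, convex and nonnegative on $\mathbb U$. The minimizer of $\mathcal W(u)+a^\top u$ over $\mathbb U$ is $-\beta\tanh(a/2\beta)$.

For $R>0$, let $J_R$ be the integral of $r$ up to the first entry into the target $\{|x|<R\}$. Before entry, $r\ge r_0:=\lambda_{\min}(Q)R^2$. Hence $J_R=\infty$ if the target is never entered.

**Definition 1 (Controller).** A controller on $\mathcal P_\Lambda$ is a map $\pi$ that assigns to each plant a measurable input with values in $\mathbb U$, subject to the following condition. If $\tilde\theta$ agrees with $\theta$ on a neighborhood of the path produced by $\pi$ on $\theta$ during $[0,t]$, then the two inputs agree almost everywhere on $[0,t]$.

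This includes every well-posed deterministic causal scheme that uses exact states, exact derivatives, unlimited memory and knowledge of $\Lambda$. Put

$$
G_{R,\Lambda}=\inf_\pi\ \sup_{\theta\in\mathcal P_\Lambda}J_R(\pi,\theta),\qquad G_R=\lim_{\Lambda\to\infty}G_{R,\Lambda}\in[0,\infty].
$$

The limit exists by monotonicity.

**Problem 1.** Determine $G_R$, and design a controller whose guarantee on $\mathcal P_\Lambda$ exceeds $G_R$ by at most a prescribed tolerance.

### 2.2 Problem transformation to a Hamilton–Jacobi inequality

Define

$$
H(x,p)=\max_{\theta\in\Theta}\ \min_{u\in\mathbb U}\ \{r(x,u)+p^\top b(x,u,\theta)\}. \tag{2}
$$

In this order of optimization, the input responds to the current value of $\theta$.

**Definition 2 (Supersolution).** A lower semicontinuous $V:\mathbb R^n\to[0,\infty]$ is a supersolution for the radius $R$ if $H(z,\nabla\phi(z))\le0$ whenever $\phi$ is $C^1$, $|z|>R$, $V(z)<\infty$, and $V-\phi$ has a local minimum at $z$.

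This is the usual viscosity notion [18]. Set

$$
V_R^*(x)=\inf\{V(x):V\text{ is a supersolution for }R\}.
$$

The function $R\mapsto V_R^*(x_0)\in[0,\infty]$ is nonincreasing. Call $R$ *regular* if this function is left-continuous at $R$. All but countably many radii are regular. We will show that $G_R=V_R^*(x_0)$ at every regular radius.

## 3 Approximate optimal solution

### 3.1 Value function approximation

A supersolution may be discontinuous. We regularize it by inf-convolution, as in [15,16]. For $M>0$ and $0<\mu\le1$, put $\alpha=\mu e^{-M/(2\mu)}$ and

$$
\psi(\xi)=\mu\log(1+|\xi|^2/\alpha^2),\qquad \hat V(y)=\min_z\{V(z)+\psi(y-z)\}.
$$

Choose a minimizer $z(y)$, and define the critic $p(y)=\nabla\psi(y-z(y))$.

**Lemma 1.** Let $V\not\equiv\infty$ be a supersolution for $R_0$. Then $0\le\hat V\le V$, the function $\hat V$ is Lipschitz, $p$ is bounded, and

$$
\hat V(y')\le\hat V(y)+p(y)^\top(y'-y)+C_\mu|y'-y|^2. \tag{3}
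$$

For every ball $B$ there is a constant $C$, independent of $\mu$, such that

$$
H(y,p(y))\le C\mu\quad\text{if }y\in B,\ |y|>R_0+\mu,\ \hat V(y)\le M. \tag{4}
$$

*Proof.* The minimum exists because $\psi$ is coercive. The first assertions follow because $\psi\ge0$, $\psi(0)=0$, and the first two derivatives of $\psi$ are bounded.

Let $y$ be as in (4), and write $z=z(y)$ and $p=p(y)$. From $\psi(y-z)\le M$ we get $|y-z|\le\mu$, so $|z|>R_0$. Definition 2 with the test function $-\psi(y-\cdot)$ gives $H(z,p)\le0$. Moreover, $|y-z||p|\le2\mu$. Therefore

$$
H(y,p)\le H(z,p)+C'|y-z|(1+|p|)\le3C'\mu .\qquad\blacksquare
$$

### 3.2 Incremental control strategy

The state is sampled with period $L$ and error at most $\sigma$. The controller repeats the following cycle, of length $\tau=(m+1+K)L$.

1. Apply $0,\beta e_1,\dots,\beta e_m$ for one period each, and record the samples $y^0,\dots,y^{m+1}$.
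2. Form the columns of $\hat g$ from the measured increments:
$$
\hat g e_j=\frac{(y^{j+1}-y^j)-(y^1-y^0)}{\beta L}.
$$
3. For the next $K$ periods, apply
$$
u=-\beta\tanh\Big(\frac1{2\beta}\,\hat g^\top p(y^0)\Big). \tag{5}
$$

No data pass from one cycle to the next. The law (5) has the form used in [5]. Here, however, the input matrix is measured, and the critic is computed beforehand from (2). The test inputs are of the kind used in [8].

**Theorem 1.** Let $0<R_0<R$, $V_{R_0}^*(x_0)<\infty$ and $0<\varepsilon<1$. There are a critic $p$, an integer $K$ and constants $T,c>0$ with the following property. Suppose that $\dot x=b(x,u,\vartheta(t))$, where $\vartheta:[0,T]\to\Theta$ has total variation at most $N$. If $L\le c/(1+N)$ and $\sigma\le cL$, then the state enters the target before time $T$, and

$$
J_R\le V_{R_0}^*(x_0)+\varepsilon .
$$

*Proof.* Choose a supersolution $V$ for $R_0$ with $V(x_0)\le V_{R_0}^*(x_0)+\varepsilon/2$. Put $M=V(x_0)+1$ and $T=M/r_0+2$. We will have $\tau\le1$ and $\sigma\le\mu<\min\{1,(R-R_0)/2\}$. By linear growth, all states and samples on $[0,T]$ then lie in a fixed ball $B$. Below, $C$ is independent of $\mu$, and both $C$ and $C_\mu$ are independent of $K,L,\sigma,N$.

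Let cycle $k$ start at time $t_k$ with sample $y_k$. Let $\omega_k$ be the variation of $\vartheta$ on this cycle. Integrating the dynamics over the test periods gives

$$
|\hat g-g(y_k,\vartheta(t_k))|\le C(\tau+\omega_k+\sigma/L).
$$

The input (5) minimizes $\mathcal W(u)+p(y_k)^\top\hat gu$. Hence

$$
r(y_k,u)+p(y_k)^\top b(y_k,u,\vartheta(t_k))\le H(y_k,p(y_k))+C_\mu(\tau+\omega_k+\sigma/L).
$$

Suppose that $|x(t_k)|\ge R$ and $\hat V(y_k)\le M$. The test inputs occupy at most a fraction $(m+1)/K$ of the cycle. Thus (3) and (4) yield

$$
\hat V(y_{k+1})-\hat V(y_k)+\int_{t_k}^{t_{k+1}}r\,dt\le\tau\big[C\mu+C_\mu(K^{-1}+\tau+\omega_k+\sigma/L)\big].
$$

Over $[0,T]$, the right-hand sides add up to at most

$$
TC\mu+TC_\mu(K^{-1}+\tau+\sigma/L)+C_\mu\tau N.
$$

Also, $\hat V(y_0)\le V(x_0)+C_\mu\sigma$. Choose $\mu$, then $K$, and then $c$, so that all these errors total at most $\varepsilon/2$.

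By induction,

$$
\hat V(y_{k+1})+\int_0^{t_{k+1}}r\,dt\le V(x_0)+\varepsilon/2<M
$$

for every cycle with $t_k\le T-1$ that starts no later than the entry time. Since $\hat V\ge0$ and $r_0(T-1)>M$, the target is entered before time $T-1$. The cost bound follows. $\blacksquare$

For $\theta\in\mathcal P_\Lambda$, the signal $\theta(x(t))$ has variation at most $C\Lambda$ on $[0,T]$. So only the sampling requirements depend on $\Lambda$. Theorem 1 also covers time-varying disturbances and sudden changes of the plant, as long as the variation is bounded.

## 4 Optimality among all deterministic controllers

We construct the plant while the controller runs, as adversaries do in online navigation [19]. At finitely many times we *announce* a value of $\theta$. That value is installed everywhere except near the path already traveled, where the plant must be left unchanged. The task is to prevent the controller from profiting by returns to that path.

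### 4.1 Enforceable functions

A *play* is a solution of

$$
\dot x=b(x,u,\vartheta),\qquad \dot A=r(x,u)
$$

on an interval starting at $t_0$, with measurable $u(t)\in\mathbb U$ and $\vartheta(t)\in\Theta$.

A *rule* with parameters $(N,\Theta_0)$, where $\Theta_0\subset\Theta$ is finite, makes at most $N$ announcements at times $t_0<t_1<\cdots$. At time $t_k$ it chooses $\theta_k\in\Theta_0$ and $t_{k+1}$, using only the history of $(x,A)$ on $[t_0,t_k]$.

Given $w\in\mathcal L$, a level $\ell\in\mathbb R$ and a radius $\rho>0$, a play *complies* with the rule if, for almost every $t\in[t_k,t_{k+1})$, at least one of the following holds:

- **(a)** $\vartheta(t)=\theta_k$;
- **(b)** $x(t)$ is within distance $\rho$ of $x([t_0,t_k])$;
- **(c)** $A(t)+w(x(t))\ge\ell$.

Alternative (c) is included so that rules can be nested.

**Definition 3 (Enforceability).** A function $w\in\mathcal L$ is enforceable on an open set $O$ if, for all $T,\varepsilon>0$, there exist $N,\Theta_0,\rho$ with the following property. For every $\ell$ there is a rule with parameters $(N,\Theta_0)$ such that every complying play in $O$ of duration at most $T$ satisfies

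$$
A(t_0)+w(x(t_0))\ge\ell\quad\Longrightarrow\quad A(t)+w(x(t))\ge\ell-\varepsilon\ \text{ for all }t.
$$

When $O=\mathbb R^n$, we simply say that $w$ is enforceable.

The property persists when $\rho$ is decreased. The zero function is enforceable, since $A$ is nondecreasing.

**Lemma 2.** Let $w\in\mathcal L$ be $C^1$ on $O$. Suppose that, for some $\theta_0\in\Theta$,

$$
r(x,u)+\nabla w(x)^\top b(x,u,\theta_0)\ge0\quad\text{on }O\times\mathbb U .
$$

Then $w$ is enforceable on $O$.

*Proof.* Announce $\theta_0$ once, and take $\rho\operatorname{Lip}(w)\le\varepsilon$. At a time when $A+w<\ell-\varepsilon$, both (b) and (c) fail. At almost every such time, (a) therefore holds and $A+w$ has nonnegative derivative. So this absolutely continuous function cannot fall below $\ell-\varepsilon$. $\blacksquare$

### 4.2 The multiscale construction

The next lemma is the core of the paper. To enforce $\max\{w_1,w_2\}$, one would like to protect whichever function is larger. Near the surface $w_1=w_2$, however, a return to the old path can cause a loss comparable to the time spent. We therefore move the switching surface on many scales. On each scale, the controller must spend additional time following it.

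**Lemma 3.** Let $w_1,w_2\in\mathcal L$ and $\eta>0$. If $w_1$ is enforceable and $w_2$ is enforceable on $O=\{w_2>w_1-\eta\}$, then $\max\{w_1,w_2\}$ is enforceable.

*Proof.* **Step 1: parameters and invariant.** Since $w_i\in\mathcal L$, there is $C_0>0$ such that $|\frac d{dt}w_i(x(t))|\le C_0/2$ along every play. Given $T,\varepsilon$, put

$$
\bar D=\min\{\eta/2,\varepsilon/4\},\qquad S=1+\lceil48C_0T/\bar D\rceil,\qquad h=2^{-S}\bar D,\qquad \tau=h/C_0 .
$$

Divide time into *ticks* $(s_q,s_{q+1}]$, where $s_q=t_0+q\tau$. Let $\zeta=\varepsilon/(2\lceil T/\tau\rceil)$, and define

$$
P_i(t)=A(t)+w_i(x(t))-\ell+\zeta\lceil(t-t_0)/\tau\rceil .
$$

The rule keeps a vector $\lambda=(\lambda_1,\lambda_2)$, initially zero. We will maintain the invariant

$$
\max_{i=1,2}\{P_i(s)+\lambda_i\}\ge0\quad\text{for all past times }s\text{, with the current }\lambda. \tag{6}
$$

The *offset* is

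$$
\Delta=w_1(x)+\lambda_1-w_2(x)-\lambda_2=(P_1+\lambda_1)-(P_2+\lambda_2).
$$

While $\lambda_1-\lambda_2$ is constant, $\Delta$ changes at rate at most $C_0$. It then changes by at most $h$ in one tick.

**Step 2: the rule.** If $|\Delta(s_q)|>h$, the tick is *ordinary*. Then $\Delta$ keeps its sign during the tick. Let $i=1$ if the sign is positive, and $i=2$ otherwise. During the tick, run a rule for $w_i$, started at $s_q$, with horizon $\tau$, tolerance $\zeta/2$ and level

$$
\ell'=\ell-\lambda_i-q\zeta-\zeta/2 .
$$

If $|\Delta(s_q)|\le h$, the tick is a *concession*. Add $h/2$ to both coordinates of $\lambda$, and announce a fixed element of $\Theta$.

Let the *period* $I_a$, for $a=0,1,\dots$, run from the end of the $a$-th concession to the end of the next one. The period $I_0$ starts at $t_0$. For $1\le j\le S$, a *block of level $j$* consists of the periods $I_{\nu2^j},\dots,I_{(\nu+1)2^j-1}$, for an integer $\nu\ge0$. Its concessions add $D_j=2^jh$ to $\lambda_1+\lambda_2$.

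At the end of each period, examine the blocks that end there, in increasing order of level. Consider one of level $j$. Let $\lambda^0$ and $\lambda^{1/2}$ be the values of $\lambda$ at the start of the block and at the start of its second half, after all examinations at those times.

If $|\Delta|<D_j/4$ has held throughout the block and still holds now, perform a *reset*. The coordinates of $\lambda^{1/2}-\lambda^0$ add up to $D_j/2$, so one of them is at least $D_j/4$. If this is true of the second coordinate, set

$$
\lambda=(\lambda_1^0+D_j,\ \lambda_2^0). \tag{7}
$$

Otherwise use the symmetric formula. By symmetry we discuss only (7).

A reset preserves $\lambda_1+\lambda_2$. By induction in time, $\lambda\ge\lambda^0$ coordinatewise from the start of a block through its own examination. Indeed, concessions increase $\lambda$, and the reset of a sub-block leaves $\lambda$ at least as large as it was at the start of that sub-block. In particular, $\lambda\ge0$ always.

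Apply this observation to the two halves of the block. In the first half, $\lambda_1\le\lambda_1^0+D_j/2$. In the second half, $\lambda_2\ge\lambda_2^0+D_j/4$. Hence

$$
\lambda_1\le\lambda_1^0+3D_j/4\quad\text{throughout the block, up to the reset (7).} \tag{8}
$$

The reset therefore changes $\Delta$ by at least $D_j/2$. Immediately afterwards,

$$
|\Delta|\ge D_j/4. \tag{9}
$$

**Step 3: there are few concessions.** For a completed period, let $d_a$ be the maximum of $|\Delta|$ on $I_a$. It is taken after the resets at the start of the period and before those at its end. The difference $\lambda_1-\lambda_2$ is constant there. The period lasts at least one tick and ends with $|\Delta|\le2h$. So its length satisfies

$$
C_0|I_a|\ge\max\{h,\ d_a-2h\}\ge d_a/3. \tag{10}
$$

Suppose that $I_0,\dots,I_{2^S}$ are all completed within time $T$. The first $2^S$ periods contain $2^{S-j}$ blocks of level $j$. Each such block has a *witness*, meaning a period with $d_a\ge D_j/4$ that belongs to the block or immediately follows it.

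To see this, suppose that no period of the block is a witness. Then $|\Delta|\ge D_j/4$ just after the block is examined, either because the reset test failed or by (9). A reset of higher level at the same instant preserves this inequality, again by (9). Thus the next period is a witness.

A period is a witness for at most two blocks of a given level. Therefore

$$
\#\{a\le2^S:d_a\ge D_j/4\}\ge2^{S-j-1}.
$$

Since $D_j$ doubles with $j$, we have $d_a\ge\frac18\sum_{j:\,D_j/4\le d_a}D_j$. Summing over $a$ and using (10) gives

$$
3C_0T\ge\sum_a d_a\ge\frac18\sum_{j=1}^SD_j2^{S-j-1}=\frac{S\bar D}{16}.
$$

This contradicts the choice of $S$. So at most $2^S+1$ concessions are begun, and

$$
\lambda_1+\lambda_2\le2\bar D\quad\text{at all times.} \tag{11}
$$

**Step 4: the invariant holds.** Choose $\rho$ no larger than the radii of the two inner rules, and such that $\rho\max_i\operatorname{Lip}(w_i)\le\zeta/2$. Consider a complying play that starts with $A+\max_iw_i\ge\ell$. Then (6) holds initially.

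*Concessions.* Each $P_i$ falls by at most $h/2$ during a tick, so (6) is preserved.

*Ordinary ticks.* Let $i$ be the chosen index. Then $w_i+\lambda_i=\max_{l}(w_l+\lambda_l)$ along the play during the tick. If $i=2$, then (11) gives $w_2-w_1>\lambda_1-\lambda_2\ge-\eta$, so the play stays in $O$. By (6), we have $A+w_i\ge\ell'$ at time $s_q$.

We check that the play complies with the inner rule.

- Alternative (a) is the same for both rules.
- Alternative (c) for the outer rule gives $A+w_i+\lambda_i\ge\ell$, which implies (c) for the inner rule.
- Suppose that (b) holds for the outer rule, with $|x(t)-x(s)|\le\rho$. If $s\ge s_q$, this is (b) for the inner rule. If $s<s_q$, then $A(t)\ge A(s)$ and (6) give
$$
A(t)+w_i(x(t))+\lambda_i\ge A(s)+\max_l\{w_l(x(s))+\lambda_l\}-\zeta/2\ge\ell-q\zeta-\zeta/2 .
$$
This is (c) for the inner rule.

The inner rule thus ensures $A+w_i\ge\ell'-\zeta/2$. Equivalently, $P_i+\lambda_i\ge0$ throughout the tick.

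*Resets.* Times before the block satisfy (6) with $\lambda^0$, and hence with the larger vector (7). A time $s$ in the block satisfies (6) with the vector $\lambda(s)$ then in force. Since $|\Delta(s)|<D_j/4$, it follows that $P_1(s)+\lambda_1(s)>-D_j/4$. By (8), $P_1(s)+\lambda_1^0+D_j>0$. So (6) is preserved.

Finally, (6) and (11) give

$$
A+\max\{w_1,w_2\}\ge\ell-2\bar D-\zeta\lceil T/\tau\rceil\ge\ell-\varepsilon .
$$

The bound on the number of announcements, the finite set of announced values and the radius $\rho$ do not depend on $\ell$ or on the play. $\blacksquare$

### 4.3 The exact limiting value

We first turn a rule into a time-invariant plant.

**Lemma 4.** Let $w$ be enforceable and $T,\varepsilon>0$. There is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and every controller on $\mathcal P_\Lambda$, some plant in $\mathcal P_{\Lambda_0}$ yields

$$
\int_0^tr\,ds+w(x(t))\ge w(x_0)-\varepsilon\qquad(0\le t\le T).
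$$

*Proof.* Take the rule for $\ell=w(x_0)$, with $t_0=0$ and $A(0)=0$. Write $\Theta_0=\{a_1,\dots,a_\nu\}$. Fix $a_0\in\Theta$ and Lipschitz paths $\gamma_j:[0,1]\to\Theta$ from $a_0$ to $a_j$.

On the simplex $\Sigma=\operatorname{conv}\{e_1,\dots,e_\nu\}$, define $\Gamma(z)=\gamma_j(2z_j-1)$ if some $z_j>1/2$, and $\Gamma(z)=a_0$ otherwise. Then $\Gamma:\Sigma\to\Theta$ is Lipschitz, and $\Gamma(e_j)=a_j$.

Let $a_{j(k)}$ denote the $k$-th announced value. Start with $z^0\equiv e_{j(0)}$. Given $z^{k-1}:\mathbb R^n\to\Sigma$, run the controller on the plant $\Gamma\circ z^{k-1}$ up to time $t_k$, and obtain the next announcement. Choose a $(2/\rho)$-Lipschitz function $\chi_k:\mathbb R^n\to[0,1]$ that equals one within distance $\rho/2$ of $x([0,t_k])$ and zero beyond distance $\rho$. Put

$$
z^k=\chi_kz^{k-1}+(1-\chi_k)e_{j(k)} .
$$

By Definition 1, this change does not alter the input or the trajectory on $[0,t_k]$. Moreover, $\operatorname{Lip}(z^k)\le\operatorname{Lip}(z^{k-1})+3/\rho$.

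The last plant constructed has Lipschitz constant at most $\Lambda_0=3N\operatorname{Lip}(\Gamma)/\rho$. Its closed-loop trajectory satisfies (a) or (b) at every time. Definition 3 gives the claim. $\blacksquare$

**Theorem 2.** Let $R>0$ and $0<M<V_R^*(x_0)$. There is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$, every controller on $\mathcal P_\Lambda$ has $J_R\ge M$ on some plant in $\mathcal P_{\Lambda_0}$. The cost $M$ is incurred by time $T=M/r_0$.

*Proof.* We use Perron's method [20], with a class of functions defined through strategies as in [21]. Let $\mathcal E$ consist of the nonnegative enforceable functions that vanish on $\{|x|\le R\}$. It contains zero, and by Lemma 3 it is closed under finite maxima. The function $V=\sup_{w\in\mathcal E}w$ is nonnegative and lower semicontinuous. We claim that it is a supersolution for $R$.

Suppose not. Then $V-\phi$ has a finite local minimum at some $z$ with $|z|>R$ and $H(z,\nabla\phi(z))>0$. Normalize $\phi(z)=V(z)$, and replace $\phi$ by $\phi-|\cdot-z|^2$. By (2), there are $\theta_0\in\Theta$ and a closed ball $B\subset\{|x|>R\}$, with center $z$ and radius $s$, such that

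$$
r+\nabla\phi^\top b(\cdot,\cdot,\theta_0)\ge0\ \text{ on }B\times\mathbb U,\qquad V\ge\phi+s^2\ \text{ on }\partial B .
$$

Put $\eta=s^2/4$. By compactness, some $w_1\in\mathcal E$ satisfies $w_1>\phi+2\eta$ on $\partial B$. Define

$$
w_2=\max\{\phi+\eta,\ w_1-\eta\}\ \text{ on }B,\qquad w_2=w_1-\eta\ \text{ elsewhere.}
$$

Then $w_2\in\mathcal L$. The open set $\{w_2>w_1-\eta\}$ lies in $B$, and $w_2=\phi+\eta$ on it. Lemmas 2 and 3 show that $\max\{w_1,w_2\}\in\mathcal E$. Its value at $z$ is at least $V(z)+\eta$, which is a contradiction.

Thus $V(x_0)\ge V_R^*(x_0)>M$. Choose $w\in\mathcal E$ with $w(x_0)>M$, and apply Lemma 4 with $T=M/r_0$ and $\varepsilon=w(x_0)-M$. If the entry time is at most $T$, then $w$ vanishes at the entry point, so the cost is at least $M$. Otherwise the cost up to time $T$ is at least $r_0T=M$. $\blacksquare$

We can now state the main conclusion.

**Theorem 3.** Under Assumption 1, for all $0<R_0<R$,

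$$
V_R^*(x_0)\le G_R\le V_{R_0}^*(x_0).
$$

In particular, at every regular radius,

$$
\lim_{\Lambda\to\infty}\ \inf_\pi\ \sup_{\theta\in\mathcal P_\Lambda}J_R(\pi,\theta)=V_R^*(x_0),
$$

including the case in which the value is infinite. If $R$ is regular and the value is finite, then for every $\varepsilon>0$ there are $p,K,c$, independent of $\Lambda$, such that the controller of Section 3.2 guarantees $J_R\le G_R+\varepsilon$ on $\mathcal P_\Lambda$ whenever $L\le c/(1+\Lambda)$ and $\sigma\le cL$.

*Proof.* The lower bound is Theorem 2. With exact samples, the incremental controller satisfies Definition 1. Theorem 1 with $N=C\Lambda$ therefore gives the upper bound. The remaining assertions follow by taking $R_0$ close to $R$. $\blacksquare$

The infinite-horizon cost $J_0=\int_0^\infty r\,dt$ is covered when small states are cheap to regulate.

**Corollary 1.** Put $V_0^*=\sup_{R>0}V_R^*$. Suppose that $f(0,\theta)=0$ for all $\theta\in\Theta$, and that $V_0^*(x)\to0$ as $x\to0$. Then

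$$
\lim_{\Lambda\to\infty}\ \inf_\pi\ \sup_{\theta\in\mathcal P_\Lambda}J_0(\pi,\theta)=V_0^*(x_0).
$$

*Proof.* The lower bound follows from $J_0\ge J_R$. For the upper bound, choose $R_k\downarrow0$ such that $V_0^*\le\varepsilon2^{-k}$ on $\{|x|\le R_k\}$. For $k=1,2,\dots$, apply Theorem 1 from the current state until $|x|\le R_k$, with tolerance $\varepsilon2^{-k}$, exact samples and a suitable sampling period. The total cost is at most $V_0^*(x_0)+2\varepsilon$. If the stages accumulate at a finite time, the state is then zero, and we apply $u=0$ afterwards. $\blacksquare$

**Remark 2.** Suppose that $\{[f(x,\theta)\ \ g(x,\theta)]:\theta\in\Theta\}$ is convex for each $x$. By the minimax theorem, one input $u$ then attains (2) against every $\theta$. Holding this input makes the proof of Theorem 1 work without test inputs. So sampled worst-case state feedback already attains the limit in Theorem 3. Incremental measurements can improve on it in this criterion only when that set is nonconvex. A related equivalence between gain scheduling and robust feedback is known for linear systems [22].

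### 4.4 Regret and competitive ratio

A controller might be no better in the worst case and still adapt better to easy plants. To measure this, let $J^*(\theta)$ be the infimum of $J_R$ when $\theta$ is known. Let $J_{\min}$ be the infimum of $J^*(\theta)$ over all Lipschitz plants.

**Assumption 2.** The state dimension is $n\ge3$. For some $\delta>0$,

$$
\Theta=\Theta'\times\{d\in\mathbb R^n:|d|\le\delta\},\qquad b(x,u,(\theta',d))=b'(x,u,\theta')+d .
$$

For every $\theta\in\Theta$, the matrix $[f(x_0,\theta)\ \ g(x_0,\theta)]$ has rank at least two.

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $R<|x_0|$ be regular, with $V_R^*(x_0)<\infty$. Then

$$
\lim_{\Lambda\to\infty}\inf_\pi\sup_{\theta\in\mathcal P_\Lambda}\big(J_R(\pi,\theta)-J^*(\theta)\big)=V_R^*(x_0)-J_{\min},
$$

$$
\lim_{\Lambda\to\infty}\inf_\pi\sup_{\theta\in\mathcal P_\Lambda}\frac{J_R(\pi,\theta)}{J^*(\theta)}=\frac{V_R^*(x_0)}{J_{\min}}.
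$$

The incremental controller of Theorem 3 attains both limits to any prescribed accuracy.

*Proof.* The speed is locally bounded and $|x_0|>R$, so $J_{\min}>0$. The upper bounds follow from Theorem 3.

For the lower bounds, fix $0<M<V_R^*(x_0)$ and $\varepsilon>0$. We add a cheap route to the plant of Theorem 2, without changing that plant near the controller's path on $[0,T]$.

Fix a reference play from $x_0$ that ends inside the target with cost less than $J_{\min}+\varepsilon$. By $L^1$ approximation, its signal $\vartheta$ may be taken to have finitely many values. Add these to $\Theta_0$ in Lemma 4, and let $\Gamma'$ be the $\Theta'$-component of $\Gamma$. Represent $(\Gamma'(z),d)$ by

$$
v=(z,d)\in\mathcal C:=\Sigma\times\{|d|\le\delta\}.
$$

The set $\mathcal C$ is compact and convex. The reference play is driven by a $\mathcal C$-valued signal. The plants of Theorem 2 are represented by maps $v:\mathbb R^n\to\mathcal C$ with a common Lipschitz bound $\Lambda_1$.

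*Claim.* For every such $v$ and every Lipschitz curve $\gamma:[0,T]\to\mathbb R^n$, there is a Lipschitz map $v':\mathbb R^n\to\mathcal C$ that equals $v$ near $\gamma$ and has optimal cost less than $J_{\min}+\varepsilon$.

Choose inputs $u_1,u_2$ that give linearly independent velocities at $x_0$ for the plant $v$. Apply them successively for small times $s_1,s_2>0$. The endpoint is a bi-Lipschitz function of $(s_1,s_2)$ near zero, so a Lipschitz curve cannot contain all these endpoints. We can therefore reach a point $x_1$ off $\gamma$ at an arbitrarily small time $t_1=s_1+s_2$.

Continue from $x_1$ with smooth signals $(u(t),\bar v(t))$ in $\mathbb U\times\mathcal C$. Let them start at $(u_2,v(x_1))$, satisfy $|d(t)|<\delta$ for $t>t_1$, and approximate the time-shifted reference signals in $L^1$. For small $t_1$ and a close approximation, the whole curve $x(\cdot)$ ends inside the target with cost less than $J_{\min}+\varepsilon$.

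The velocity is continuous and nonzero at $t_1$. Hence there is $t_2>t_1$ such that $x$ is injective on $[0,t_2]$, and on $[t_1,t_2]$ it has nonzero velocity and avoids $\gamma$. Consider

$$
\tilde x(t)=x(t)+\max\{t-t_2,0\}^2\,\xi .
$$

The vectors $\xi$ for which $\tilde x$ meets $\gamma$ after time $t_2$, intersects itself, or has zero velocity after $t_2$ lie in locally Lipschitz images of sets of dimension at most two. This is seen by solving each condition for $\xi$. Since $n\ge3$, there are arbitrarily small $\xi$ outside these sets. For such a small $\xi$, a Lipschitz adjustment of $d(t)$ for $t\ge t_2$ makes $\tilde x$ a play. It keeps $|d|\le\delta$, the endpoint in the target, and the cost bound.

The curve $\tilde x$ is injective and piecewise $C^1$ with nonzero velocity, and its only corner has independent directions. It is thus a bi-Lipschitz arc. Define $v'$ along it by the driving signal. Set $v'=v$ on a compact neighborhood of $\gamma$ that avoids the part $t\ge t_1$ of the arc. This map is well defined and Lipschitz. Extend its coordinates to Lipschitz functions on $\mathbb R^n$, and project onto $\mathcal C$. Then $\tilde x$ is a trajectory of $v'$, which proves the claim.

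It remains to bound $\operatorname{Lip}(v')$ independently of the controller. By Arzelà–Ascoli, the pairs $(v,\gamma)$ that can occur lie in a compact set for locally uniform convergence. For $(\tilde v,\tilde\gamma)$ close to $(v,\gamma)$, use

$$
\operatorname{proj}_{\mathcal C}(v'+\tilde v-v).
$$

This map equals $\tilde v$ near $\tilde\gamma$ and has Lipschitz constant at most $\operatorname{Lip}(v')+2\Lambda_1$. By continuous dependence, its optimal cost is still less than $J_{\min}+\varepsilon$. A finite subcover gives a uniform Lipschitz bound.

By Definition 1, the modification does not change the controller's run on $[0,T]$. So, for all large $\Lambda$, every controller has a plant with $J_R\ge M$ and $J^*<J_{\min}+\varepsilon$. Let $M\uparrow V_R^*(x_0)$ and $\varepsilon\downarrow0$. $\blacksquare$

## 5 Examples

### 5.1 A class without a worst plant

Let $n=m=2$, $\beta=1$, $\Theta=[-1,1]$, $x_0=(-2,0)$ and $R=1/2$. Consider

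$$
\dot x_1=u_1,\qquad \dot x_2=\theta(x)u_1+\kappa(x_1)u_2,\qquad \kappa(s)=\min\{1,\max\{0,-1-s\}\}.
$$

*Every plant is easy.* The integral curve of $dx_2/dx_1=\theta(x)$ through the origin meets the line $x_1=-2$ at a point with $|x_2|\le2$. Move to that point using $u_2$, and then follow the curve with $u=(1,0)$. This takes time at most four, so $J^*(\theta)$ is bounded independently of $\theta$ and $\Lambda$. A separate experiment from the origin, with $u=(-1,0)$ for time two, would reveal this route.

*The class is hard.* Consider the following signal. Each time $x_1$ first reaches $-0.9$ after a visit to $\{x_1\le-1\}$, set $\vartheta=1$ if $x_2\ge0$, and $\vartheta=-1$ otherwise. Its variation on $[0,T]$ is at most $10T+2$, for every controller.

After such a choice, $\vartheta x_2-x_1\ge0.9$ is conserved for as long as $x_1\ge-1$. Hence $|x|\ge0.9/\sqrt2>0.6$ at all times. Theorem 1, applied with the radii $1/2$ and $0.6$, forces $V_{1/2}^*(x_0)=\infty$. Theorem 2 then gives

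$$
\sup_\theta J^*(\theta)<\infty,\qquad\lim_{\Lambda\to\infty}G_{1/2,\Lambda}=\infty .
$$

Theorem 2 therefore cannot be proved by exhibiting one difficult plant.

### 5.2 Unknown control directions

Let $n=m=2$ and $\dot x=\operatorname{Rot}(\theta(x))u$, where $\operatorname{Rot}(\theta)$ is the rotation by $\theta\in[0,2\pi]$. With the order of optimization used for worst-case state feedback,

$$
\min_u\max_\theta\{r+p^\top b\}=x^\top Qx>0\qquad(x\ne0).
$$

The corresponding Hamilton–Jacobi equation has no solution. On the other hand,

$$
H(x,p)\le x^\top Qx+4\beta^2\log2-\beta|p| .
$$

So $C(|x|+|x|^3)$ is a supersolution for large $C$. With fast enough sampling, the incremental controller regulates every plant in $\mathcal P_\Lambda$ at a cost bounded independently of $\Lambda$. By Theorem 3, no deterministic controller has a better limiting guarantee at a regular radius.

## 6 Conclusion

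For time-invariant Lipschitz plants with known pointwise bounds, the limiting minimax cost of single-run regulation equals the max–min value $V_R^*(x_0)$ at every regular radius. An incremental controller that keeps only its latest samples attains this value to any accuracy. Under Assumption 2, it also attains the limiting minimax regret and competitive ratio. This gives an exact meaning to the optimality of incremental control sought in [5].

The results concern deterministic controllers, one run, and the limit of large Lipschitz bounds. They do not exclude gains from learning at a fixed $\Lambda$, in parametric classes, or over repeated runs. The proof gives no useful rate in $\Lambda$, and the cost of computing the critic is not addressed. The sharp rate, and the corresponding value for the expected cost of randomized controllers, remain open.
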